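# Adaptive Data Analysis with a Known Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive data analysis asks how many samples are needed to estimate the means of $k$ queries to accuracy $\alpha$ when later queries depend on earlier answers. The known polynomial lower bounds either give the analyst secret knowledge of the population or restrict the answering mechanism. Elder (2016a) and Nissim, Stemmer and Tsfadia (2023) left open whether an unrestricted mechanism can answer exponentially many queries when the analyst has no such knowledge. We show that it cannot. We propose CAST: Censoring by Adaptive Scores on a Tree, a prior and a deterministic analyst against which every mechanism needs $\Omega(\sqrt k/\alpha)$ samples, even if it knows both. We also determine the cost of $r$ rounds of adaptivity. For small $\alpha$ and $k\ge r^2/\alpha^3$, the sample complexity is $\Theta(r\log(k/r^2)/\alpha^2)$, with or without a known prior. At any fixed accuracy, our bounds match for all $k$ and $r$.

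## 1 Introduction

Adaptive data analysis is a model of statistical inference in which a dataset is reused to answer questions suggested by its own earlier answers (Dwork et al., 2015a; Hardt and Ullman, 2014). A mechanism holds $n$ independent records from a population, and an analyst asks for the population means of $k$ bounded functions. If the queries are fixed in advance, $O(\log k/\alpha^2)$ records suffice for accuracy $\alpha$. Two approaches handle adaptive queries on arbitrary domains. Sample splitting spends fresh data on each of $r$ rounds and uses $O(r\log k/\alpha^2)$ records. Noise addition uses $\tilde O(\sqrt k/\alpha^2)$ records for any number of rounds (Bassily et al., 2016; Dagan and Kur, 2022).

Lower bounds come from fingerprinting attacks. Hardt and Ullman (2014) defeat every mechanism with about $n^3$ queries in about $n$ rounds. Steinke and Ullman (2015) need only $O(n^2)$ queries, which gives $n=\Omega(\sqrt k/\alpha)$. See Nissim et al. (2018) and Gribelyuk et al. (2026) for further work on the dependence on $\alpha$. For $r$ rounds, Livni (2024) proves a bound of order $\sqrt r/\alpha^2$, and Lyu and Talwar (2025) obtain one of order $\sqrt r\log k/(\alpha^2\log(1/\alpha))$.

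In these attacks, the analyst chooses the population and shares secret keys with its records. It therefore knows the answers before it asks. Elder (2016a) argued that the hardness might be an artifact of this asymmetry, and proposed drawing the population from a prior known to both parties. He showed that a large family of mechanisms still needs roughly $k^{1/4}$ records, while the nonadaptive rate is attainable for Dirichlet priors (Elder, 2016b). Nissim, Stemmer and Tsfadia (2023) call an adversary *balanced* when its analyst has no private knowledge of the population. Under public-key assumptions, they give a balanced attack on all *efficient* mechanisms. They also show that balanced attacks with the structure of the known ones imply key agreement. These works leave open whether, for every prior, some unrestricted mechanism can answer exponentially many queries. We answer this question negatively.

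> **Key Contributions**
>
> - We construct a prior and a deterministic $r$-round analyst in §3. In §4 we show that, for small $\alpha$ and $k\ge 2r^2/\alpha^2$, every mechanism needs $\Omega(r\log(\alpha^2k/r^2)/\alpha^2)$ records against them. The bound is unconditional, and it gives $\Omega(\sqrt k/\alpha)$ with only $O(\alpha\sqrt k)$ rounds.
> - We give a mechanism in §5 that uses $O(r\log(k/r^2)/\alpha^2)$ records and needs no prior. The bounds match for $k\ge r^2/\alpha^3$. To our knowledge, both are new even for analysts who know the population.
> - We conclude that, at every fixed accuracy and for all $k$ and $r$, knowing the prior and the analyst reduces the worst-case sample complexity by at most a constant factor.

Our proofs use several earlier ideas. Suspending a record when its accumulated score crosses a threshold comes from dynamic traitor tracing (Fiat and Tassa, 2001; Laarhoven et al., 2013; Steinke and Ullman, 2015). Identity (4) below is a Dirichlet form of the fingerprinting lemma (Tardos, 2003; Steinke and Ullman, 2017). Combining tracing with reconstruction is due to Bun, Ullman and Vadhan (2014). Our upper bound adapts the reusable holdout of Dwork et al. (2015b). The new step is a way to carry out tracing when the analyst knows nothing that the mechanism does not.

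## 2 Problem Formulation

**Notation.** We write $[G]=\{1,\dots,G\}$ and identify functions on $[G]$ with vectors in $\mathbb R^G$. The uniform distribution on $[G]$ is $u$. The function $\operatorname{sign}$ acts coordinatewise, with $\operatorname{sign}(0)=1$. A query is a function $q:\mathcal X\to[-1,1]$ on a finite domain $\mathcal X$. Its mean under a distribution $P$ is $q(P)$, and its average over a sample $S$ is $q(S)$.

**Interaction.** A population $P$ on $\mathcal X$ is drawn from a prior $\Pi$. The mechanism receives $S=(x^1,\dots,x^n)\sim P^n$. In each of at most $r$ rounds, the analyst submits a batch of queries, and the mechanism returns a real answer $a_q$ to each query $q$. There are at most $k$ queries in total. The analyst observes only the answers. The mechanism may be randomized and has unlimited computation.

**Accuracy and Sample Complexity.** The interaction is *accurate* if $|a_q-q(P)|\le\alpha$ for every query asked. We consider two sample complexities.

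- $n_{\rm B}(k,r,\alpha)$ is the least $n\ge1$ such that, for every domain, prior and analyst, some mechanism is accurate with probability at least $2/3$. The mechanism may depend on both the prior and the analyst.
- $n_{\rm W}(k,r,\alpha)$ is the least $n\ge1$ such that, for every domain, one mechanism is accurate with probability at least $2/3$ for every $P$ and every analyst. Here the analyst may depend on $P$.

The second is the standard worst-case notion, and $n_{\rm B}\le n_{\rm W}$. A lower bound on $n_{\rm B}$ applies to both the Bayesian and the balanced model.

**Key Challenges.** A fingerprinting attack uses its secrets in two ways. First, it encrypts fresh randomness so that suspended records reveal nothing about the next answer. Our analyst has no keys. Instead, each record will contain data for every possible history, with the data missing wherever that history suspends the record.

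Second, the attack uses the true means to center its scores. We cannot build this centering into the records, because the mechanism sees their data for all histories, and the pattern of missing entries could reveal the means. Our suspension rule therefore depends only on the record and the history. As a result, the scores of the entire population drift by an unknown amount. The analyst corrects this drift with one extra query per round.

## 3 CAST Prior and Analyst

Set $\eta=1/200$, $\kappa=32/\eta^2$ and $\alpha_0=\eta/256$. We do not optimize constants, and Corollary 2 covers all larger accuracy parameters $\alpha<1$. Given $\alpha\le\alpha_0$ and integers $r,\ell\ge1$, let
$$
s=\left\lfloor\Big(\frac{\eta}{64\alpha}\Big)^2\right\rfloor\ge16,\qquad G=s\ell,\qquad B=\kappa r,\qquad T=rB .
$$

**Records and Scores.** A *label* is a pair $(f,y)$, where $f=(f_1,\dots,f_B)$, each $f_b\in\{\pm1\}^G$, and $y\in\{\pm1\}$. Sequences of at most $r$ labels form a tree whose root is the empty sequence $\emptyset$. Sequences of length $r$ are leaves, and the others are internal nodes.

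A record $x$ has one block $x_v\in[G]^B\cup\{\bot\}$ for each internal node $v$. The domain $\mathcal X$ is the set of all such records. We say that $x$ is *active* at $v$ if $x_v\ne\bot$. Its score is defined by $Z_\emptyset(x)=0$ and, for the child $v'$ of $v$ with label $(f,y)$,
$$
Z_{v'}(x)=
\begin{cases}
Z_v(x)+\sum_{b=1}^B f_b(x_{v,b})-yB, & x_v\neq\bot,\\
Z_v(x), & x_v=\bot .
\end{cases}\tag{1}
$$

**Prior.** For every internal node $v$ and every $b\in[B]$, draw $p_{v,b}$ independently and uniformly from the probability simplex on $[G]$. Write $p$ for the whole collection. Given $p$, a record from $P$ is generated from the root downward:

- If $|Z_v(x)|\le4B$, draw $x_{v,b}\sim p_{v,b}$ independently for $b\in[B]$.
- Otherwise, set $x_v=\bot$.

By (1), a record that is inactive at a node is inactive at all of its descendants.

**Query Strategy.** The analyst estimates each $p_{v,b}$ that it visits using the following family.

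**Lemma 1.** *There is a set $H\subseteq\{\pm1\}^G$ with $|H|\le 64s2^\ell$ such that*
$$
\|z\|_1\le4\sqrt s\,\max_{h\in H}|\langle h,z\rangle|\qquad\text{for all }z\in\mathbb R^G .
$$

The proof is in Appendix A.

> **Algorithm 1: CAST analyst**
>
> Set $v_1=\emptyset$. For $j=1,\dots,r$:
>
> 1. Submit one batch consisting of the *centering query* $x\mapsto\operatorname{sign}(Z_{v_j}(x))$ and, for all $b\in[B]$ and $h\in H$, the *probe* that equals $h(x_{v_j,b})$ if $x_{v_j}\ne\bot$ and $0$ otherwise.
> 2. Let $y_j$ be the sign of the answer to the centering query.
> 3. For each $b$, let $\hat p_{j,b}$ minimize $\max_{h\in H}|\langle h,z\rangle-a_{b,h}|$ over $z\in\mathbb R^G$, where $a_{b,h}$ are the answers to the probes. Break ties lexicographically.
> 4. Set $f_{j,b}=\operatorname{sign}(\hat p_{j,b}-u)$. Let $v_{j+1}$ be the child of $v_j$ with label $(f_j,y_j)$.

The number of queries is
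$$
r(B|H|+1)\le65\kappa s2^\ell r^2\le 2^\ell r^2/\alpha^2. \tag{2}
$$

## 4 Sample Complexity Analyses

Fix a mechanism, and let $\mathcal F$ be the $\sigma$-field generated by its sample and its coins. Since the analyst is deterministic, the path $v_1,\dots,v_{r+1}$ and all its labels are $\mathcal F$-measurable. This remains true if the mechanism inspects the whole tree before giving its first answer. We write
$$
p_{j,b}=p_{v_j,b},\qquad \bar p_{j,b}=\mathbb E[p_{j,b}\mid\mathcal F].
$$

### 4.1 Main Events

Define the cumulative posterior error
$$
\Delta_j=\sum_{l\le j}\sum_{b=1}^B\langle f_{l,b},\,p_{l,b}-\bar p_{l,b}\rangle ,
$$
and the events
$$
\begin{aligned}
E_1&=\Big\{\text{for every leaf }w:\ \sum_{v\prec w}\sum_{b=1}^B\|p_{v,b}-u\|_1\ge\eta T\Big\},\\
E_2&=\Big\{\max_{j\le r}|\Delta_j|\le\eta B/4\Big\},
\end{aligned}
$$
where $v\prec w$ ranges over the $r$ proper ancestors of $w$. On $E_1$, the mechanism cannot steer the analyst to a path whose distributions are nearly uniform. On $E_2$, the drift along the chosen path is close to its posterior mean.

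### 4.2 Posterior Distribution

Call a record *consistent* if $x_v=\bot$ holds exactly when $|Z_v(x)|>4B$. This property does not involve $p$. Inconsistent records have probability zero, and a consistent record has probability
$$
P(x)=\prod_{v:\,x_v\ne\bot}\ \prod_{b=1}^B p_{v,b}(x_{v,b}).
$$
The likelihood therefore factors over the pairs $(v,b)$. Given $\mathcal F$, the vectors $p_{v,b}$ are independent, and each is Dirichlet with parameters equal to one plus the observed counts.

Let $A_j=\{i\in[n]:x^i_{v_j}\ne\bot\}$. Since the path is $\mathcal F$-measurable,
$$
\bar p_{j,b}(g)=\frac{1+|\{i\in A_j:x^i_{v_j,b}=g\}|}{G+|A_j|}. \tag{3}
$$
Multiply (3) by $(G+|A_j|)f_{j,b}(g)$ and sum over $g$. This gives
$$
\sum_{i\in A_j}\Big(f_{j,b}(x^i_{v_j,b})-\langle f_{j,b},\bar p_{j,b}\rangle\Big)=G\,\langle f_{j,b},\,\bar p_{j,b}-u\rangle . \tag{4}
$$
Accurate answers make the right side large on average. The sample records must then gain score faster than the population, and each can gain only $O(B)$ before it is suspended. This leads to our main result.

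**Theorem 1.** *Let $\alpha\le\alpha_0$ and $r,\ell\ge1$. Against the CAST prior and analyst, every mechanism with $n<\eta Gr/40$ records is accurate with probability at most $3e^{-G}<10^{-6}$. Consequently, there is an absolute constant $c>0$ such that, for all $k\ge2r^2/\alpha^2$,*
$$
n_{\rm B}(k,r,\alpha)\ \ge\ c\,\frac{r}{\alpha^2}\,\log\frac{\alpha^2k}{r^2}.
$$

### 4.3 Preliminary Results

We first show that the main events are likely.

**Lemma 2.** $\mathbb P(E_1^c)\le e^{-GT/6}\le e^{-G}$.

The proof is in Appendix B. For $E_2$ we use the following bound, which sharpens one of Elder (2016b).

**Proposition 1** (Marchal and Arbel, 2017). *If $Y\sim\mathrm{Beta}(a,a')$, then for all real $t$,*
$$
\mathbb E\,e^{t(Y-\mathbb EY)}\le \exp\Big(\frac{t^2}{8(a+a'+1)}\Big).
$$

**Lemma 3.** $\mathbb P(E_2^c)\le2e^{-G}$.

*Proof.* Condition on $\mathcal F$. The $T$ summands of $\Delta_r$ are then independent and centered. Each $\langle f_{j,b},p_{j,b}\rangle$ is either constant or of the form $2Y-1$, where $Y$ is a Beta variable whose parameters sum to $G+|A_j|$. By Proposition 1, each summand has moment generating function at most $e^{t^2/(2G)}$. Doob's maximal inequality applied to $e^{\pm t\Delta_j}$ gives
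$$
\mathbb P(E_2^c\mid\mathcal F)\le2\exp\Big(-\frac{(\eta B/4)^2G}{2T}\Big)=2\exp\Big(-\frac{\eta^2\kappa G}{32}\Big)=2e^{-G}.\qquad\square
$$

Next, we show that accurate answers keep almost all of the population active. Define the population drift and its corrected cumulative value by
$$
d_j=\sum_{b=1}^B\langle f_{j,b},p_{j,b}\rangle\in[-B,B],\qquad m_j=\sum_{l\le j}(d_l-y_lB),\qquad m_0=0 .
$$
Let $\mu_j=P\{x:x_{v_j}\ne\bot\}$.

**Lemma 4.** *If the interaction is accurate, then $|m_j|\le3B$ and $\mu_j\ge1-1/\kappa$ for all $j\in[r]$.*

*Proof.* Fix $p$ and an accurate transcript. All probabilities in this proof refer to a fresh record $x\sim P$. We generate its blocks along the path by drawing independent symbols $\zeta_{j,b}\sim p_{j,b}$ for all $j$ and $b$, and using $\zeta_j$ as the block at $v_j$ whenever $x$ is active there. Put
$$
M_j=\sum_{l\le j}\sum_{b=1}^B\big(f_{l,b}(\zeta_{l,b})-\langle f_{l,b},p_{l,b}\rangle\big).
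$$
The summands are independent and centered, with variance at most one. By Kolmogorov's inequality, the event $D=\{\max_j|M_j|\le B\}$ has probability at least $1-T/B^2=1-1/\kappa$.

We argue by induction on $j$. Suppose that $|m_l|\le3B$ for all $l<j$. On $D$ we have $|m_l+M_l|\le4B$ for all $l<j$. Applying (1) successively shows that, on $D$, the record is active at $v_1,\dots,v_j$ and
$$
Z_{v_j}(x)=m_{j-1}+M_{j-1}.
$$
In particular, $\mu_j\ge1-1/\kappa$. There are three cases for $m_j$.

- If $|m_{j-1}|\le B$, then $|m_j|\le3B$, because $|d_j-y_jB|\le2B$.
- If $m_{j-1}>B$, then $Z_{v_j}(x)>0$ on $D$. The centering query has mean at least $1-2/\kappa>\alpha$, so its answer is positive and $y_j=1$. Hence $m_j\in[m_{j-1}-2B,\,m_{j-1}]\subseteq[-B,3B]$.
- If $m_{j-1}<-B$, the same argument gives $y_j=-1$ and $m_j\in[-3B,B]$. $\square$

**Lemma 5.** *If the interaction is accurate, then for all $j$ and $b$,*
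$$
\langle f_{j,b},\,p_{j,b}-u\rangle\ge\|p_{j,b}-u\|_1-\eta/2 .
$$

*Proof.* We drop the indices. The probe for $h$ has mean $\langle h,\mu p\rangle$, so $z=\mu p$ has objective value at most $\alpha$ in Step 3. Therefore $|\langle h,\hat p-\mu p\rangle|\le2\alpha$ for all $h\in H$. Lemmas 1 and 4 give
$$
\|\hat p-p\|_1\le8\alpha\sqrt s+(1-\mu)\le\eta/8+1/\kappa\le\eta/4 .
$$
Since $f=\operatorname{sign}(\hat p-u)$,
$$
\langle f,p-u\rangle\ge\|\hat p-u\|_1-\|\hat p-p\|_1\ge\|p-u\|_1-2\|\hat p-p\|_1.\qquad\square
$$

### 4.4 Bounding the Excess Score

We now prove Theorem 1. Suppose that $E_1\cap E_2$ holds and the interaction is accurate. We bound the total excess score of the sample,
$$
\Gamma=\sum_{j=1}^r\sum_{b=1}^B\sum_{i\in A_j}\Big(f_{j,b}(x^i_{v_j,b})-\langle f_{j,b},\bar p_{j,b}\rangle\Big),
$$
from both sides.

**Bounding $\Gamma$ from Below.** By (4), Lemma 5 and the definitions of $E_1$ and $E_2$,
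$$
\Gamma=G\Big(\sum_{j,b}\langle f_{j,b},p_{j,b}-u\rangle-\Delta_r\Big)
\ge G\Big(\eta T-\frac{\eta T}2-\frac{\eta B}4\Big)\ge\frac{\eta GT}4. \tag{5}
$$

**Bounding $\Gamma$ from Above.** Fix a sample record $x^i$. It is active exactly in rounds $1,\dots,\tau$ for some $\tau\in[r]$. By (1), its contribution to $\Gamma$ is
$$
Z_{v_{\tau+1}}(x^i)+\sum_{j\le\tau}y_jB-\Big(\sum_{j\le\tau}d_j-\Delta_\tau\Big)=Z_{v_{\tau+1}}(x^i)-m_\tau+\Delta_\tau .
$$
The record is active at $v_\tau$, and one round changes its score by at most $2B$. Hence $|Z_{v_{\tau+1}}(x^i)|\le6B$. Lemma 4 gives $|m_\tau|\le3B$, and $E_2$ gives $|\Delta_\tau|\le B$. Summing over the records,
$$
\Gamma\le10nB. \tag{6}
$$

Since $T=rB$, (5) and (6) imply $n\ge\eta Gr/40$. For smaller $n$, accuracy is therefore possible only outside $E_1\cap E_2$. By Lemmas 2 and 3, this has probability at most $3e^{-G}$.

Finally, given $k\ge2r^2/\alpha^2$, take $\ell=\lfloor\log_2(\alpha^2k/r^2)\rfloor\ge1$. By (2), the analyst asks at most $k$ queries, and
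$$
G=s\ell\ge2^{-14}\eta^2\alpha^{-2}\log_2(\alpha^2k/r^2).
$$
This proves the bound on $n_{\rm B}$. $\square$

## 5 A Matching Upper Bound

### 5.1 The Mechanism

Sample splitting pays $\log k$ per round. We reduce this to $\log(k/r^2)$ by letting the fresh samples make occasional errors and repairing them with a shared holdout.

We use two results on differential privacy. A function of a sample is *$\sigma$-sensitive* if changing one record changes its value by at most $\sigma$. An algorithm is *$(\varepsilon,\delta)$-private* if, for samples $S,S'$ that differ in one record, every output event $O$ satisfies $\mathbb P_S(O)\le e^\varepsilon\mathbb P_{S'}(O)+\delta$. For an interactive algorithm, this must hold for every querying strategy.

**Proposition 2** (Dagan and Kur, 2022, Theorem 1.1). *Let $\varepsilon\in(0,1]$ and*
$$
\exp\Big(-\frac{K}{\log^2K\,(\log\log K)^4}\Big)\le\delta\le\frac12 .
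$$
*There is an $(\varepsilon,\delta)$-private oracle that evaluates $K$ adaptively chosen $\sigma$-sensitive functions of the sample, each with error $O(\sigma\sqrt{K\log(1/\delta)}/\varepsilon)$, with probability one.*

**Proposition 3** (Bassily et al., 2016, Theorem 7.2 of the full version). *Let $\varepsilon\in(0,1/3)$, $\delta\in(0,\varepsilon/4)$ and $n\ge\varepsilon^{-2}\log(4\varepsilon/\delta)$. Suppose that an $(\varepsilon,\delta)$-private algorithm run on $S\sim P^n$ outputs a $\sigma$-sensitive function $Q$. Then*
$$
\mathbb P\big\{|Q(S)-\mathbb E_{S'\sim P^n}Q(S')|\ge18\varepsilon\sigma n\big\}<\delta/\varepsilon .
$$

**Theorem 2.** *For $\alpha\le1/2$ and $k\ge r^2/\alpha^2$,*
$$
n_{\rm W}(k,r,\alpha)=O\Big(\frac r{\alpha^2}\log\frac k{r^2}\Big).
$$

*Proof.* Let $r_0$ be a sufficiently large absolute constant. If $r\le r_0/\alpha$, then $\log k=O(\log(k/r^2))$, and sample splitting suffices by Hoeffding's inequality. Assume from now on that $r>r_0/\alpha$.

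**Construction.** Let $\lambda=\lceil k/r^2\rceil$, $\varepsilon=\alpha/288$, $\delta=\varepsilon/6$ and $K=3r^2$. The choice of $r_0$ ensures that Proposition 2 applies. Split the data into samples $S_1,\dots,S_r$, each of size $n_1=\lceil128\alpha^{-2}\ln(12\lambda^2)\rceil$, and a holdout $S_0$ of size
$$
n_0=\big\lceil C\alpha^{-2}\big(r\sqrt{\log(1/\alpha)}+\log k\big)\big\rceil .
$$
Since $\log k\le\log\lambda+2\log r$ and $\lambda\ge\alpha^{-2}$, the total size has the claimed order. For a large enough constant $C$, the oracle evaluates $(2/n_0)$-sensitive functions of $S_0$ with error at most $\alpha/8$.

In round $j$, divide the batch into as few groups of at most $\lambda$ queries as possible. Over all rounds, there are at most $k/\lambda+r\le2r^2$ groups. For each group, ask the oracle for
$$
\max_{q\text{ in the group}}|q(S_j)-q(S_0)| .
$$
If the reply is at most $\alpha/2$, answer each query of the group with $q(S_j)$. Otherwise, ask the oracle for each $q(S_0)$ in the group and return its replies. If more than $K$ oracle calls would be needed, answer $0$ from then on.

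**Accuracy of the Holdout.** Let $Q(S)=\max_q|q(S)-q(P)|$, where $q$ ranges over all queries asked. This function is $(2/n_0)$-sensitive. It is determined by the oracle's replies and by randomness independent of $S_0$, so it is an $(\varepsilon,\delta)$-private output. On a fresh sample, its expectation is at most $\sqrt{2\ln(2k)/n_0}\le\alpha/8$. By Proposition 3, with probability at least $5/6$,
$$
|q(S_0)-q(P)|\le\alpha/8+36\varepsilon=\alpha/4\qquad\text{for all queries }q. \tag{7}
$$

**Number of Repairs.** Call a group of round $j$ *bad* if it contains a query with $|q(S_j)-q(P)|>\alpha/8$. The batch of round $j$ is independent of $S_j$. By Hoeffding's inequality, the expected total size of the bad groups is at most
$$
2k\lambda e^{-n_1\alpha^2/128}\le r^2/6 .
$$
Thus their total size is at most $r^2$ with probability at least $5/6$.

Suppose that this bound and (7) both hold. A group that is not bad receives a reply of at most $\alpha/8+\alpha/4+\alpha/8=\alpha/2$. Only bad groups are repaired, so at most $3r^2=K$ oracle calls are needed. An unrepaired answer has error at most $\alpha/2+\alpha/8+\alpha/4<\alpha$, and a repaired answer has error at most $\alpha/8+\alpha/4<\alpha$. $\square$

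### 5.2 Discussion of Results

**Corollary 1.** *Let $\alpha\le\alpha_0$.*

1. *If $k\ge r^2/\alpha^3$, then both $n_{\rm B}$ and $n_{\rm W}$ are $\Theta(r\log(k/r^2)/\alpha^2)$.*
2. *If $k\ge2/\alpha^2$ and $r\ge\lfloor\alpha\sqrt{k/2}\rfloor$, then $n_{\rm B}=\Omega(\sqrt k/\alpha)$.*

*Proof.* In the first case, $\alpha^2k/r^2\ge(k/r^2)^{1/3}$, so Theorems 1 and 2 match. In the second case, apply Theorem 1 with $\lfloor\alpha\sqrt{k/2}\rfloor$ rounds. $\square$

At fixed accuracy, no restriction on $k$ or $r$ is needed.

**Corollary 2.** *Fix any $\alpha\in(0,1)$. For all $k,r\ge1$, with $\rho=\min\{r,\lfloor\sqrt k\rfloor\}$, both $n_{\rm B}(k,r,\alpha)$ and $n_{\rm W}(k,r,\alpha)$ are*
$$
\Theta\Big(\rho\log\frac{2k}{\rho^2}\Big),
$$
*with constants depending only on $\alpha$. In particular, $k$ fully adaptive queries take $\Theta(\sqrt k)$ records even with a known prior and a known analyst.*

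The proof is in Appendix C.

**Simulating Statistical Query Algorithms.** Since our analyst is deterministic, producing an accurate transcript is an ordinary estimation problem with no interaction. It is solved by $k$ statistical queries of tolerance $\alpha$. Corollary 2 shows that such a problem can require $\Omega(\sqrt k)$ samples. Noise addition is therefore optimal at fixed tolerance, even among simulators tailored to the algorithm being simulated.

**Key Agreement.** Theorem 1 is consistent with the barrier of Nissim, Stemmer and Tsfadia (2023). In the attacks they consider, the analyst can itself estimate a value that the mechanism misses. Our analyst never has such an advantage. It leads the interaction to queries that neither party can answer.

## 6 Concluding Remarks

We showed that the polynomial cost of adaptivity persists when the analyst has no private information, and we determined how this cost depends on the number of rounds.

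Two questions are not settled here. First, our records are long, with up to $2^{O(k)}$ bits each. Some growth in length is necessary, because $\tilde O(\sqrt{\log|\mathcal X|}\log k/\alpha^3)$ records always suffice (Bassily et al., 2016). We do not know whether an unconditional balanced attack exists with records of polynomial length. Second, for $\alpha\to0$ and $k<r^2/\alpha^3$, our bounds do not determine the exact dependence on $\alpha$. They differ by a factor $O(\log(1/\alpha))$ as long as $k\ge2r^2/\alpha^2$.

## Appendix A: Proof of Lemma 1

We first construct an embedding of the type introduced by Kashin (1977). Let $N=64s$, and draw $\xi_1,\dots,\xi_N$ independently and uniformly from $\{\pm1\}^s$. For a unit vector $w$, the variable $\langle\xi_1,w\rangle$ has second moment $1$ and fourth moment at most $3$. Hölder's inequality gives $\mathbb E|\langle\xi_1,w\rangle|\ge1/\sqrt3$.

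Let $e_1,\dots,e_N$ be independent random signs. Symmetrization and the contraction inequality for the $1$-Lipschitz map $t\mapsto|t|$ (Ledoux and Talagrand, 1991) give
$$
\mathbb E\sup_{\|w\|_2=1}\Big(\mathbb E|\langle\xi_1,w\rangle|-\frac1N\sum_i|\langle\xi_i,w\rangle|\Big)
\le\frac2N\,\mathbb E\Big\|\sum_ie_i\xi_i\Big\|_2\le2\sqrt{\frac sN}=\frac14 .
$$
Since $1/\sqrt3-1/4>1/4$, some realization satisfies
$$
\frac1N\sum_i|\langle\xi_i,w\rangle|\ge\frac{\|w\|_2}4\ge\frac{\|w\|_1}{4\sqrt s}\qquad\text{for all }w\in\mathbb R^s .
$$

Let $H$ consist of the concatenations $(c_1\xi_i,\dots,c_\ell\xi_i)$ with $i\in[N]$ and $c\in\{\pm1\}^\ell$. Write $z=(z_1,\dots,z_\ell)$ with each $z_a\in\mathbb R^s$. Then
$$
\max_{h\in H}|\langle h,z\rangle|=\max_i\sum_a|\langle\xi_i,z_a\rangle|\ge\sum_a\frac1N\sum_i|\langle\xi_i,z_a\rangle|\ge\frac{\|z\|_1}{4\sqrt s}.\qquad\square
$$

## Appendix B: Proof of Lemma 2

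Let $\pi$ be uniform on the probability simplex on $[G]$. Its first $G-1$ coordinates have density at most $(G-1)!$. Hence
$$
\mathbb E\,e^{-32G\|\pi-u\|_1}\le(G-1)!\Big(\int_{\mathbb R}e^{-32G|t|}\,dt\Big)^{G-1}=\frac{(G-1)!}{(16G)^{G-1}}\le16^{-(G-1)}\le4^{-G}.
$$
For a fixed leaf, the sum in the definition of $E_1$ has $T$ independent terms. By Markov's inequality, it is below $\eta T$ with probability at most $e^{32\eta GT}4^{-GT}$. There are $2^{GT+r}\le2^{3GT/2}$ leaves. Therefore
$$
\mathbb P(E_1^c)\le\exp\big(GT(0.16-\tfrac12\ln2)\big)\le e^{-GT/6}.
$$
The last inequality of the lemma follows from $T\ge6$. $\square$

## Appendix C: Proof of Corollary 2

**Upper Bound.** We may assume $\alpha\le1/2$. If $r\le\sqrt k$, apply Theorem 2 with $\max\{k,\lceil r^2/\alpha^2\rceil\}$ queries. If $r>\sqrt k$, the claimed order is $\sqrt k$. In this case we use Corollary 1.3 of Dagan and Kur (2022): at fixed accuracy and confidence, $O(\sqrt k)$ records suffice for $k$ fully adaptive queries.

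**Reduction to Accuracy $\alpha_0$.** For $\alpha\le\alpha_0$, the instance for $\alpha_0$ already applies. For $\alpha\in(\alpha_0,1)$, put
$$
\theta=\alpha_0/2,\qquad J=\big\lceil2\theta^{-2}\ln\big(4/(1-\alpha)\big)\big\rceil .
$$
Start from the instance for $\alpha_0$, and replace the population by $P^J$ on $\mathcal X^J$. Replace each query $q$ by the queries
$$
q_t(x_1,\dots,x_J)=\operatorname{sign}\Big(\frac1J\sum_{i=1}^Jq(x_i)-t\Big),\qquad t\in\{-1,-1+\theta,\dots,1\},
$$
all asked in the same round.

If $q(P)\ge t+\theta$, Hoeffding's inequality shows that $q_t$ has mean at least $1-(1-\alpha)/2>\alpha$. An $\alpha$-accurate answer to $q_t$ is then positive. Likewise, the answer is negative if $q(P)\le t-\theta$.

Let $a$ be the largest $t$ with a positive answer, or $-1$ if there is none. Then $a-\theta\le q(P)\le a+2\theta$, so $|a-q(P)|\le\alpha_0$. The new analyst passes $a$ to Algorithm 1. Thus an $\alpha$-accurate mechanism with $n$ records for the new instance yields an $\alpha_0$-accurate mechanism with $nJ$ records for the original one. The number of rounds is unchanged, and the number of queries grows by an absolute constant factor.

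**Lower Bound.** By Theorem 1, (2) and this reduction, there are constants $A\ge1$ and $c_\alpha>0$ with the following property. For all $r',\ell\ge1$, some instance with $r'$ rounds and at most $A2^\ell r'^2$ queries requires at least $c_\alpha r'\ell$ records.

If $k/\rho^2\ge4A^2$, take $r'=\rho$ and
$$
\ell=\lfloor\log_2(k/(A\rho^2))\rfloor\ge\tfrac12\log_2(k/\rho^2).
$$
Otherwise $\log(2k/\rho^2)=O(1)$, and we take $\ell=1$ and $r'=\lfloor\rho/\sqrt{2A}\rfloor$. If this $r'$ is zero, then $\rho=O(1)$ and the bound follows from $n_{\rm B}\ge1$. $\square$
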